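# Distinguishing Causes from Weak Effects under Unknown Sensor Distortions

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear causal model allows each variable to be recorded through an unknown invertible distortion. Its direction is known to be identifiable apart from a few exceptions. We determine how many observations identification takes when the effect has a small strength $\epsilon$. Under mild conditions on the true model, and with no smoothness conditions on the competing ones, the number is of order $\epsilon^{-2}$, $\epsilon^{-4}$, $\epsilon^{-6}$ or $\epsilon^{-8}$, or it is infinite. No other order occurs, and we characterize each case explicitly. An invertible effect needs at least order $\epsilon^{-4}$ observations, the square of what is needed to detect the dependence, and for such effects we also find the exact leading constant. A single rank-based rule controls the error at every sample size and attains the optimal order in all finite cases.

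**Keywords:** causal discovery, post-nonlinear model, sample complexity, Stein kernel, rank tests

## 1. Introduction

The joint distribution of two variables can reveal which of them is the cause, provided that the generating mechanism is restricted. Two familiar restrictions are linearity with non-Gaussian disturbances (Shimizu et al., 2006) and additivity of the noise (Hoyer et al., 2009; Peters et al., 2014). Zhang and Hyvärinen (2010) added an unknown sensor distortion, obtaining the post-nonlinear (PNL) model. They wanted a model broad enough for real measurements that could still tell the two directions apart.

Later theory supports this choice at the population level. Zhang and Hyvärinen (2009) corrected the original identifiability claim and listed the smooth models that hold in both directions. Related exceptional families occur in the study of independence-preserving maps (Koudou and Vallois, 2012; Gyotoku, 2026). On the statistical side, Kpotufe et al. (2014) proved consistency for additive noise. Keropyan et al. (2023) proved consistency of a rank method for PNL models, assuming that wrong directions leave a positive amount of residual dependence. Prakash et al. (2026) proposed testing both directions, and left general guarantees for their PNL test open.

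These results do not say how far the wrong direction is from the truth, or how much data is needed to reject it. We answer both questions for an effect of small strength $\epsilon$. There are three main findings.

1. Unless the mechanism is folded, in a sense defined below, a suitable distortion reverses it to first order. The direction then costs at least order $\epsilon^{-4}$ observations.
2. The only possible orders are $\epsilon^{-2}$, $\epsilon^{-4}$, $\epsilon^{-6}$, $\epsilon^{-8}$ and infinity, and the slow cases include ordinary models. A linear model with an exponential cause and Gaussian noise needs order $\epsilon^{-2}$ observations if the sensors are known to be linear, and $\epsilon^{-8}$ otherwise.
3. One rule based on ranks attains all the finite orders without knowing the model.

Whether a family of distributions can be transformed into a translation family is a classical question (Efron, 1982), and causal mechanisms have been treated as flows by Xi et al. (2025). We use both viewpoints, together with the projection on a nuisance tangent space from semiparametric theory (Bickel et al., 1993). The main difficulty is to show that rough competing models do no better than smooth ones, down to order $\epsilon^4$.

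## 2. Causal Model

Let $x_1$ and $x_2$ take values in open intervals, and fix an integer $m\ge1$. A law belongs to $\mathcal M_{1\to2}$ if, under it,

$$g(x_2)-h(x_1)\ \text{ is independent of }\ x_1$$

for some continuous, strictly increasing $g$ and some continuous $h$ with at most $m$ monotone pieces. Constant $h$ is allowed, and no densities or moments are required. The bound $m$ guards against overfitting, since an unrestricted $h$ can interpolate the sample.

Exchanging the variables defines $\mathcal M_{2\to1}$, whose members we call *reverse models*. Both classes are preserved by continuous invertible transformations of either variable.

The data are generated by

$$x_2=f_2\big(\epsilon f_1(x_1)+e\big),$$

where $e$ is independent of $x_1$, $f_2$ is a homeomorphism from $\mathbb R$ onto the range of $x_2$, and $x_1$ has a continuous, strictly increasing distribution function. By invariance we may replace $x_1$ by a uniform variable $u$ on $(0,1)$, and $x_2$ by

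$$z=\epsilon f(u)+e. \tag{1}$$

Let $P_\epsilon$ be the law of $(u,z)$, let $p$ be the density of $e$, and let $\psi=-p'/p$. The expectation $E$ and the $L^2$ norm $\|\cdot\|$ refer to the product law $P_0$. Put

$$T=f(u),\qquad S=\psi(z),\qquad j(u)=\int_u^1 f,\qquad \tau=jf'.$$

We make two assumptions.

**A1.** The density $p$ is positive on $\mathbb R$. The functions $f$ and $\psi$ are $C^1$ and have at most $m$ monotone pieces. Their derivatives have finitely many zeros.

**A2.** The moments $ET^4$, $ES^4$, $E\tau^2$ and $E\psi'^2$ are finite.

We normalize so that $ET=0$ and $ET^2=ES^2=1$. When $f$ is monotone, $\tau$ is the Stein kernel of $T$. That is, $(\tau\pi)'=-t\pi$, where $\pi(t)$ is the density of $T$.

Fix $\alpha\in(0,\frac12)$. The *sample complexity* $N_\alpha(\epsilon)$ is the smallest number of independent observations with which some test separates $P_\epsilon$ from the whole class $\mathcal M_{2\to1}$, with all error probabilities at most $\alpha$. The test may depend on $P_\epsilon$, so lower bounds apply to every causal discovery method.

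We use the distances

$$d(P,Q)=\sup_{\Gamma}|P(\Gamma)-Q(\Gamma)|,\qquad H(P,Q)=\Big(\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2},$$

where $\Gamma$ ranges over rectangles, meaning products of two intervals. Then $d\le H$. Let $\|\cdot\|_{BV}$ denote the supremum norm plus the total variation. Integration by parts gives

$$\Big|\int\xi(u)\chi(z)\,d(P-Q)\Big|\le\|\xi\|_{BV}\|\chi\|_{BV}\,d(P,Q). \tag{2}$$

## 3. Sample Complexity

### 3.1 Relation to a mirror model

Call the mechanism *folded* if $j$ takes both signs. An even function of a symmetric cause is folded, while an invertible function is not. If the mechanism is not folded, we arrange $j\ge0$ by replacing $u$ with $1-u$ when necessary. By A1, $j$ has finitely many zeros.

Suppose first that $j>0$ on $(0,1)$, and introduce the coordinate

$$s=\int_{1/2}^u\frac{dr}{j(r)}.$$

It ranges over an open interval $I$. Its distribution function is $F(s)=u$, and its density is $q(s)=j(u)$. Differentiating,

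$$-q'/q=T,\qquad dT/ds=\tau. \tag{3}$$

On this scale, the mechanism is the score of the cause. We can therefore exchange the two scores. The *mirror model* draws $z$ from $p$ and sets $s=\epsilon\psi(z)+e'$, where $e'$ is independent with density $q$. It is a reverse model.

Put $\Psi(s,z)=\sqrt{q(s)p(z)}$. The square roots of the true and mirror densities are $\Psi(s,z-\epsilon T)$ and $\Psi(s-\epsilon S,z)$.

To expand them, note that $(\sqrt q)''=(\frac14T^2-\frac12\tau)\sqrt q$ is square integrable on $I$. At a finite endpoint of $I$, $\sqrt q$ tends to zero. So does $(\sqrt q)'$, since otherwise $T^4q=16((\sqrt q)')^4/q$ would not be integrable. Hence $\sqrt q$, extended by zero, has two derivatives in $L^2(\mathbb R)$. The same holds for $\sqrt p$. Integration by parts gives $ES=0$ and $E\tau=E\psi'=1$, and Taylor's formula in $L^2$ gives

$$
\begin{aligned}
\Psi(s,z-\epsilon T)&=\Psi\big[1+\tfrac12\epsilon TS+\epsilon^2T^2(\tfrac18S^2-\tfrac14\psi')\big]+o(\epsilon^2),\\
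\Psi(s-\epsilon S,z)&=\Psi\big[1+\tfrac12\epsilon TS+\epsilon^2S^2(\tfrac18T^2-\tfrac14\tau)\big]+o(\epsilon^2).
\end{aligned}\tag{4}
$$

The first-order terms agree. The same cancellation underlies the approximate energy conservation in Hamiltonian Monte Carlo (Neal, 2011). The difference of the two lines is $\frac12\epsilon^2R_0\Psi+o(\epsilon^2)$, where

$$R_0=\tfrac12\big(\tau S^2-T^2\psi'\big). \tag{5}$$

The integral form of the remainder also gives $H\le C\epsilon^2$ for every $\epsilon$, where $C$ depends only on a bound for the moments in A2.

If $I\ne\mathbb R$, the mirror variable may leave $I$. In that case take compact intervals $I_\epsilon\uparrow I$ with $P_\epsilon(s\notin I_\epsilon)=o(\epsilon^4)$. Apply to $s$ an increasing diffeomorphism from $\mathbb R$ onto $I$ that fixes $I_\epsilon$ pointwise. By (4), the mass moved is $o(\epsilon^4)$, so the expansion is unaffected. We make this adjustment below without further mention.

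Part of $R_0$ can be removed by changing the reverse model. Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto $\{1,T\}^\perp\otimes\{1,S\}^\perp$. Call a pair of $C^1$ functions $\xi(u),\chi(z)$ *admissible* if $\xi$ has compact support in one component of $\{j>0\}$, $\chi$ has compact support, and

$$E\xi=E[\xi T]=E\chi=E[\chi S]=0.$$

When $j>0$, the products of admissible pairs span a dense subspace of the range of $\Pi$.

Call the model *matched* if $f$ is monotone and, with the same leading coefficient $a$,

$$\tau=aT^2+b_1T+c,\qquad \psi'=aS^2+b_2S+c. \tag{6}$$

Taking expectations shows that both constant terms must equal $c=1-a$.

**Lemma 1 (Vanishing of the second-order term)** *Suppose that $j\ge0$. If $E[\xi\chi R_0]=0$ for all admissible pairs, then the model is matched.*

*Proof.* Fix a component of $\{j>0\}$. The hypothesis reads
$$E[\xi\tau]\,E[\chi S^2]=E[\xi T^2]\,E[\chi\psi'].$$
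Since $T$ and $S$ are continuous and nonconstant, there is an admissible pair with $E[\xi_0T^2]=E[\chi_0S^2]=1$. Put $a=E[\xi_0\tau]=E[\chi_0\psi']$. Varying $\xi$ and $\chi$ separately shows that $\tau-aT^2$ is affine in $T$ on the component, and that $\psi'-aS^2$ is affine in $S$.

Equation (3) holds on the component with $ds=du/j$. Thus $T$ solves an autonomous polynomial differential equation there, and is strictly monotone. Since $f$ integrates to zero over the component, it cannot tend to zero at either end. But $f=-j'=0$ at an interior zero of $j$. The component is therefore all of $(0,1)$. ∎

Matched models are easy to list. If $a>0$, every solution of the second equation in (6) on the whole line is nonincreasing, and $p$ is not integrable. So $a\le0$, and then $\psi'>0$. The first equation describes the Pearson laws (Diaconis and Zabell, 1991). Integrating both equations, and using $\tau\pi=j\to0$ at the ends of the support, gives the following possibilities up to affine maps.

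- **$a=0$.** The signal $T$ is Gaussian or gamma. The noise $e$ is Gaussian or the logarithm of a gamma variable.
- **$a<0$.** The signal is beta, and the noise is the logit of a beta variable. In each of the two beta laws, the parameters sum to $-1/a$.

The signal is symmetric exactly when $b_1=0$, and the noise exactly when $b_2=0$. In all these models the tails of $T$ and $S$ decay at least exponentially.

### 3.2 Sample complexity of the causal direction

| Model | $k$ | Order of $N_\alpha(\epsilon)$ |
|---|---|---|
| Folded | 1 | $\epsilon^{-2}$ |
| Neither folded nor matched | 2 | $\epsilon^{-4}$ |
| Matched, with $e$ asymmetric and $T$ non-Gaussian | 3 | $\epsilon^{-6}$ |
| Any other matched model, except the two below | 4 | $\epsilon^{-8}$ |
| $T$ and $e$ Gaussian, or $T$ uniform and $e$ logistic | $\infty$ | $\infty$ |

Table 1: The complete classification.

**Theorem 1 (Sample complexity of the PNL model)** *Assume A1 and A2, and let $k$ be given by Table 1. If $k=\infty$, then $P_\epsilon$ is a reverse model for every $\epsilon$. Otherwise, as $\epsilon\downarrow0$,*

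$$\inf_{Q\in\mathcal M_{2\to1}}d(P_\epsilon,Q)\asymp\inf_{Q\in\mathcal M_{2\to1}}H(P_\epsilon,Q)\asymp\epsilon^k, \tag{7}$$

*and $N_\alpha(\epsilon)\asymp\epsilon^{-2k}$. If, in addition, $j$ has no zero in $(0,1)$, as is the case for every invertible $f_1$, then*

$$N_\alpha(\epsilon)\sim\frac{4z_\alpha^2}{\|R\|^2}\,\epsilon^{-2k}. \tag{8}$$

*Here $z_\alpha=\Phi^{-1}(1-\alpha)$ is the standard normal quantile. For $k=2$, $R=\Pi R_0$. For $k=3,4$, $R=\frac12\Pi(\rho(T)S^2)$, with the polynomial $\rho$ given in (13)–(15).*

The last row of the table can be checked directly. The Gaussian case is classical. If $z=\theta u+e$ with $\theta>0$ and $e$ standard logistic, the conditional odds of $\{u\le r\}$ given $z$ are

$$\frac{1-e^{-\theta r}}{e^{-\theta r}-e^{-\theta}}\cdot\frac{1+e^{z-\theta}}{1+e^z}.$$

The log odds have the form $g(r)-h(z)$ with $g$ and $h$ increasing, which is a reverse model with logistic noise. Its copula is Frank's (Genest, 1987).

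The rest of this section proves (7). Section 4 proves the statements about $N_\alpha$. We write $\delta=\epsilon^k$ throughout.

### 3.3 The closest reverse models

A family of reverse models is *regular on $I$* if, on each compact subset of $I\times\mathbb R$ and for small $\epsilon$, the conditional distribution function of $s$ given $z$ is

$$F_\epsilon\big(g_\epsilon(s)-\epsilon h_\epsilon(z)\big).$$

Here we require $F_\epsilon\to F$ locally in $C^3$, and $g_\epsilon\to\mathrm{id}$ and $h_\epsilon\to\psi$ locally in $C^1$.

**Proposition 1 (Approximate reversal)** *Suppose that $j>0$ and $k<\infty$. Then $R\ne0$. Moreover, there are functions $R'$, arbitrarily close to $R$ in $L^2(P_0)$ and with $\Pi R'=R$, for which some regular family of reverse models satisfies*

$$\sqrt{dP_\epsilon}-\sqrt{dQ^0_\epsilon}=\tfrac12\delta R'\sqrt{dP_0}+o(\delta)\quad\text{in }L^2. \tag{9}$$

*Proof for $k=2$.* Lemma 1 gives $R\ne0$.

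Take $\gamma_1,\gamma_2\in C_c^\infty(I)$ and $\gamma_3,\gamma_4\in C_c^\infty(\mathbb R)$, with $E\gamma_1(s)=E\gamma_3(z)=0$ and with $\gamma_4$ vanishing near the zeros of $\psi'$. Draw $s_0$ and $z$ independently from $q(1+\epsilon^2\gamma_1)$ and $p(1+\epsilon^2\gamma_3)$. Define $s$ by

$$g(s)=g(s_0)+\epsilon h(z),\qquad g(s)=\int_0^s\frac{dr}{1+\epsilon\gamma_2(r)},\qquad h=\psi+\epsilon\gamma_4.$$

For small $\epsilon$, $h$ has the same monotone pieces as $\psi$, and the family is regular.

Let $\Psi_\epsilon$ be the root density of $(s_0,z)$. The root density of $(s,z)$ is $e^{-\epsilon X}\Psi_\epsilon$, where $X=h[(1+\epsilon\gamma_2)\partial_s+\frac12\epsilon\gamma_2']$ generates a unitary group. We have

$$e^{-\epsilon X}\Psi_\epsilon=\Psi_\epsilon-\epsilon X\Psi_\epsilon+\epsilon^2\int_0^1(1-r)e^{-r\epsilon X}X^2\Psi_\epsilon\,dr.$$

Here $X^2\Psi_\epsilon\to S^2\partial_s^2\Psi$ in $L^2$, and $e^{-r\epsilon X}$ tends strongly to the identity. Comparing with (4) gives (9) with

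$$R'=R_0-\big[\gamma_1+\gamma_3+(\gamma_2T-\gamma_2')S+T\gamma_4\big].$$

Only constants are orthogonal in $L^2(q)$ to all the functions $\gamma_2T-\gamma_2'=-(\gamma_2q)'/q$. The bracketed functions are therefore dense in the mean-zero part of $\ker\Pi$. This subspace contains $R_0-\Pi R_0$, because $ER_0=0$. ∎

*Proof for $k=3,4$.* Use $t=T$ as the coordinate of the cause, and regard $\tau$ as the polynomial in (6). Put $\Lambda=\log^2(1/\epsilon)$. Write $\tilde O(\epsilon^i)$ for a quantity bounded by $\epsilon^i$ times a power of $\Lambda$ when $|t|,|S|\le2\Lambda$.

Let $w(t)$ solve $w'=1-\epsilon b_2w+\epsilon^2acw^2$ with $w(0)=0$. It has an expansion in $\epsilon$ with polynomial coefficients, beginning

$$w=t-\tfrac12\epsilon b_2t^2+\tfrac16\epsilon^2(b_2^2+2ac)t^3+\tilde O(\epsilon^3).$$

We have the addition formula

$$\psi(z-\epsilon t)=\frac{S-\epsilon(c+b_2S)w}{1+\epsilon aSw}=S-\frac{\epsilon\psi'(z)w}{1+\epsilon aSw}, \tag{10}$$

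since each expression solves $dY/dt=-\epsilon(aY^2+b_2Y+c)$ with $Y(0)=S$.

*Step 1: the distortion.* We take $g'=1/v$, with $g=0$ at the median of $T$, where

$$v=\tau\,(1+\epsilon V_1+\dots+\epsilon^{k-1}V_{k-1})$$

and the $V_i$ are polynomials. Define $Av=-(v\pi)'/\pi$, so that $A(\tau V)=tV-\tau V'$. The leading term of $A(\tau t^i)$ is $(1-ai)t^{i+1}$, and $1-ai>0$. Hence every polynomial equals $A(\tau V)$ plus a constant for some polynomial $V$. We can thus choose the $V_i$ successively so that

$$Av+\epsilon^2cvw=w+\nu_0+\tilde O(\epsilon^k). \tag{11}$$

Here and below, the $\nu_i$ are bounded constants depending on $\epsilon$. We claim that

$$vw'-\tau(w)=(\text{an affine function of }w)+\epsilon^{k-2}\rho(t)+\tilde O(\epsilon^{k-1}), \tag{12}$$

where the affine function has bounded coefficients and $\rho$ is a polynomial of degree at least two. The calculation uses

$$A\tau=t,\qquad A(\tau t)=ct^2-b_1t-c,\qquad A(\tau t^2)=(1-2a)t^3-2b_1t^2-2ct.$$

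Equation (11) gives $V_1=-b_2(t+b_1)/(2c)$. There are three cases.

(a) Let $b_2\ne0$ and $(a,b_1)\ne(0,0)$, so that $k=3$. The coefficient of $\epsilon$ in $vw'-\tau(w)$ is $\tau(t)(V_1-b_2t)+\frac12b_2t^2\tau'(t)$. Up to an affine function, this is

$$\rho=-\frac{b_2}{2c}\,(at^3+2b_1t^2). \tag{13}$$

(b) Let $b_2\ne0$ and $a=b_1=0$, so that $k=4$. Then $\tau=1$, $w'=e^{-\epsilon b_2t}$ and $V_2=\frac16b_2^2(t^2+2)-1$. Up to a constant and $\tilde O(\epsilon^3)$, we get $vw'=-\frac32\epsilon b_2t+\frac76\epsilon^2b_2^2t^2$. Substituting $t=w+\frac12\epsilon b_2t^2+\tilde O(\epsilon^2)$ in the first term gives

$$\rho=\tfrac5{12}b_2^2t^2. \tag{14}$$

(c) Let $b_2=0$, so that $k=4$. Then $V_1=0$, and $A(\tau V_2)=c(\frac13at^3-t\tau)$ up to a constant. Hence $V_2=c(r_2t^2+r_1t+r_0)$, where

$$r_2=-\frac{2a}{3(1-2a)},\qquad r_1=\frac{b_1(2r_2-1)}{c},\qquad r_0=b_1r_1+c(2r_2-1).$$

The coefficient of $\epsilon^2$ in $vw'-\tau(w)$ is

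$$\rho=c\Big[\big((r_2+a)t^2+r_1t+r_0\big)\tau(t)-\tfrac13at^3\tau'(t)\Big]. \tag{15}$$

Its $t^4$ coefficient is $-ca^2(1+2a)/(3(1-2a))$. When $a=-\frac12$, its $t^3$ coefficient is $b_1/12$. When $a=0$, its $t^2$ coefficient is $-b_1^2$. So its degree is at least two unless $b_1=0$ and $a\in\{0,-\frac12\}$. These are exactly the two models with $k=\infty$, and the claim follows.

Since $t=w+\tilde O(\epsilon)$, we may subtract an affine function from $\rho$ and assume that $\rho(T)$ is orthogonal to $1$ and $T$. With $\beta=ES^3$, this gives

$$R=\tfrac12\rho(T)(S^2-\beta S-1)\ne0.$$

Now change $V_{k-1}$ so as to add $\frac12\beta\epsilon^{k-1}\rho$ to the right side of (11). This does not affect (12). Combining (11) and (12) with the equation for $w'$ gives

$$v(1-\epsilon b_2w)-aw\,Av=\nu_1+\nu_2w+\epsilon^{k-2}\rho+\tilde O(\epsilon^{k-1}). \tag{16}$$

*Step 2: the mechanism.* Let $z_*$ be the zero of $\psi$. Define $h(z_*)=0$ and $h'=\lambda\psi'$, where

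$$1/\lambda=1-\epsilon\nu_2S+\epsilon aS(\epsilon\nu_1S-\nu_0).$$

For small $\epsilon$, both $g$ and $h$ are increasing where $|t|,|S|\le2\Lambda$. Extend them increasingly elsewhere.

Put $y=g(t)-\epsilon h(z)$ and $t_0=g^{-1}(y)$. Let $\Omega$ be the rectangle in the $(y,z)$ plane given by $|t_0|\le\Lambda$ and $|S|\le\Lambda$. On $\Omega$, $t$ is obtained from $t_0$ by following the vector field $v$ for time $\epsilon h(z)$. Since $v$ vanishes at the finite endpoints of the support of $T$, the flow stays inside that support, and $t=t_0+\tilde O(\epsilon)$. By (10) and the tail bounds for $T$ and $S$, $P_\epsilon(\Omega^c)$ is smaller than every power of $\epsilon$.

Under $P_\epsilon$, the log density of $(y,z)$ on $\Omega$ is $L=\log[\pi(t)v(t)p(z-\epsilon t)]$. At fixed $y$ we have $\partial_zt=\epsilon h'v$, so

$$\partial_zL=-\epsilon h'Av-(1-\epsilon^2h'v)\,\psi(z-\epsilon t).$$

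By (10), this equals

$$-S+\frac{\epsilon\psi'}{1+\epsilon aSw}\Big\{w-\lambda\big[Av+\epsilon^2cvw\big]+\epsilon\lambda S\big[v(1-\epsilon b_2w)-aw\,Av\big]\Big\}.$$

Insert the modified (11) and (16). By the choice of $\lambda$, the expression in braces becomes

$$\lambda(\epsilon\nu_1S-\nu_0)(1+\epsilon aSw)+\epsilon^{k-1}\big(S-\tfrac12\beta\big)\rho(t_0)+\tilde O(\epsilon^k).$$

The first term contributes a function of $z$ alone. Integrating from $z_*$, with $\psi'dz=dS$, we obtain

$$L=L_1(y)+L_2(z)+\delta R+\tilde O(\epsilon^{k+1}),\qquad L_1(y)=L(y,z_*)+\tfrac12\delta\rho(t_0).$$

*Step 3: the reverse model.* Let $Q^0_\epsilon$ have density proportional to $e^{L_1(y)+L_2(z)}$ on $\Omega$. Under it $y$ and $z$ are independent, so it is a reverse model. The formulas for $g$, $h$ and $L_1$ show that the family is regular.

On $\Omega$, $dQ^0_\epsilon/dP_\epsilon$ is a constant times $1-\delta R+\tilde O(\epsilon^{k+1})$. There $R=\tilde O(1)$, and $H(P_\epsilon,P_0)=O(\epsilon)$, so $1_\Omega R\sqrt{dP_\epsilon}\to R\sqrt{dP_0}$ in $L^2$. Since $ER=0$, the constant is $1+o(\delta)$. This proves (9) with $R'=R$. ∎

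### 3.4 Rigidity of reverse models

We next show that no reverse model, however rough, improves on these constructions. Along a sequence $\epsilon\to0$, say that $Q_\epsilon$ *shadows* $P_\epsilon$ if $d(P_\epsilon,Q_\epsilon)=O(\delta)$ and

$$(Q_\epsilon-P_\epsilon)(\Gamma_\epsilon)=o(\delta)\quad\text{for all rectangles with }P_0(\Gamma_\epsilon)\to0.$$

This holds if $d(P_\epsilon,Q_\epsilon)=o(\delta)$. By the Cauchy–Schwarz inequality, it also holds if $H(P_\epsilon,Q_\epsilon)=O(\delta)$.

The next proposition is local. In it, $I$ may parametrize any subinterval of $\{j>0\}$, with $ds=du/j$ and $F(s)=u$. The half-line $(-\infty,s]$ then stands for $\{u\le F(s)\}$.

**Proposition 2 (Rigidity)** *Let $2\le k<\infty$. Suppose that reverse models $Q_\epsilon$ and $Q^0_\epsilon$ both shadow $P_\epsilon$, and that $Q^0_\epsilon$ is regular on $I$. For every admissible pair with $\xi$ supported in $I$,*

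$$\int\xi\chi\,d(Q_\epsilon-Q^0_\epsilon)=o(\delta).$$

*Proof.* We may pass to subsequences. By (2), a small $C^1$ change in $\xi$ changes the integral by a small multiple of $\delta$. We may therefore assume that $\xi'q$ is smooth, with derivatives taken in $s$. For the same reason we may use $g_\epsilon(s)$ as the coordinate, and so assume $g_\epsilon=\mathrm{id}$.

Suppressing some subscripts, write the conditional distribution functions of $Q^0_\epsilon$ and $Q_\epsilon$ as

$$G(s,z)=F_\epsilon(s-\epsilon h(z)),\qquad \tilde G(s,z)=\tilde F(\tilde g(s)-\tilde h(z)).$$

Let $\mu^0$ and $\mu$ be the corresponding laws of $z$. Fix compact intervals $K\subset I$ and $Z$ containing the supports of $\xi$ and $\chi$ in their interiors. We shrink them slightly when needed, and translate $s$ so that $0$ is interior to $K$.

For $s\in K$ and an interval $B\subset Z$, put $D(s,B)=\int_B(\tilde G-G)(s,z)\,d\mu$. Since $G(s,\cdot)-F_\epsilon(s)$ has BV norm $O(\epsilon)$ on $Z$,

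$$D(s,B)=(Q_\epsilon-Q^0_\epsilon)\big((-\infty,s]\times B\big)-F_\epsilon(s)(\mu-\mu^0)(B)+O(\epsilon\delta). \tag{17}$$

The shadowing conditions give, uniformly,

$$D=O(\delta),\qquad D(s,B)=o(\delta)\ \text{ if }|B|\to0,\qquad D(s,B)-D(s',B)=o(\delta)\ \text{ if }s-s'\to0. \tag{18}$$

*Step 1: a pointwise bound.* By (18), there is $\theta\to0$, with $\theta\ge\epsilon$, such that $|D(s,B)|\le\theta\delta$ whenever $|B|\le\sqrt{\delta/\epsilon}$. Put $\eta=\sqrt{\theta\delta/\epsilon}$. Then

$$\eta\to0,\qquad \delta=o(\eta),\qquad \epsilon\eta^2=o(\delta).$$

On intervals of length $\eta$ we have $|D|\le\epsilon\eta^2$, and $\mu(B)$ is at least a constant times $\eta$.

Remove from $Z$ the $\eta$-neighbourhoods of the at most $m-1$ turning points of $\tilde h$, and call the remainder $Z^*$. For $z\in Z^*$, monotonicity places $\tilde G(s,z)$ between its $\mu$-averages over $[z-\eta,z]$ and $[z,z+\eta]$. Since $\partial_zG=O(\epsilon)$, it follows that

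$$\tilde G-G=O(\epsilon\eta)\quad\text{on }K\times Z^*. \tag{19}$$

*Step 2: the nonlinearities.* Let $\sigma=\tilde g^{-1}$. For $\sigma(y)\in K$ and $z,z'\in Z^*$, consider

$$s_\pm=\sigma(y)+\epsilon h(z)-\epsilon h(z')\pm C\epsilon\eta.$$

The derivative $F_\epsilon'$ is bounded below near $K$. So for large $C$, (19) gives $\tilde G(s_-,z)<\tilde G(\sigma(y),z')<\tilde G(s_+,z)$. The arguments of $\tilde F$ must be in the same order. Hence

$$\sigma\big(y+\tilde h(z)-\tilde h(z')\big)=\sigma(y)+\epsilon h(z)-\epsilon h(z')+O(\epsilon\eta), \tag{20}$$

and in particular the left side is defined. This is an approximate additivity equation of the kind studied by Hyers (1941).

Along a subsequence, $Z^*$ contains a fixed interval $[z_0,z_1]$ on which $\psi$ is strictly increasing, provided $Z$ was chosen large enough. Put $\ell=\epsilon h(z_1)-\epsilon h(z_0)\asymp\epsilon$. By (20), $\tilde h(z_1)>\tilde h(z_0)$. We may rescale $\tilde g$ and $\tilde h$ by a common positive factor and add constants to them. So we can arrange

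$$\sigma(0)=0,\qquad \tilde h(z_0)=\epsilon h(z_0),\qquad \tilde h(z_1)=\epsilon h(z_1).$$

For $z\in Z^*$, let $r=\tilde h(z)-\tilde h(z_0)$. We use the identity, as in Shapiro (1973),

$$\int_0^\ell[\sigma(y+r)-\sigma(y)]\,dy=\int_0^r[\sigma(y+\ell)-\sigma(y)]\,dy.$$

By (20) and monotonicity, all values of $\sigma$ here are $O(\epsilon)$, so (20) applies to both integrands. We obtain $\ell[\epsilon h(z)-\epsilon h(z_0)+O(\epsilon\eta)]=r[\ell+O(\epsilon\eta)]$, and therefore

$$\tilde h-\epsilon h=O(\epsilon\eta)\quad\text{on }Z^*. \tag{21}$$

Iterating (20) at most $O(1/\epsilon)$ times gives $\sigma(i\ell)=i\ell+O(\eta)$ for integers $i$ with $i\ell\in K$. By continuity, every number in $[0,\ell]$ equals $\tilde h(z)-\tilde h(z_0)$ for some $z\in[z_0,z_1]$. One more use of (20) and (21) gives

$$\Delta(y):=\sigma(y)-y=O(\eta)\quad\text{on }K. \tag{22}$$

*Step 3: linearization.* Let $\varphi$ be smooth, supported in the interior of $K$, with $\int\varphi=0$. Put $\kappa=\varphi/F_\epsilon'$. For $z\in Z^*$, the integral

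$$\int\kappa(y-\tilde h(z))\,\tilde G(\sigma(y),z)\,dy=\int\kappa\tilde F$$

does not depend on $z$. In the corresponding integral for $G$, expand $F_\epsilon(y-\epsilon h(z)+\Delta(y))$ in $\Delta$. By (21) and (22), the three terms are as follows.

- The term of order zero is $\int\kappa F_\epsilon+O(\epsilon^2\eta^2)$, because $\int\kappa F_\epsilon'=0$.
- The linear term is $\int\varphi(y-\epsilon h(z))\Delta(y)\,dy+O(\epsilon\eta^2)$.
- The remainder is $\int\kappa(y-\tilde h)\Delta^2\int_0^1(1-r)F_\epsilon''(y-\epsilon h+r\Delta)\,dr\,dy$. Replacing $\tilde h$ and $\epsilon h$ by zero changes it by $O(\epsilon\eta^2)$.

Thus, uniformly on $Z^*$,

$$\int\kappa(y-\tilde h(z))(\tilde G-G)(\sigma(y),z)\,dy=\text{const}-\int\varphi(y-\epsilon h(z))\Delta(y)\,dy+o(\delta).$$

Integrate against $\zeta\,d\mu$, where $\zeta$ vanishes outside $Z^*$, has bounded BV norm, and satisfies $\int\zeta\,d\mu=0$. On $Z^*$ the function $\tilde h$ is $O(\epsilon)$ and piecewise monotone, so $\zeta(z)[\kappa(y-\tilde h(z))-\kappa(y)]$ has BV norm $O(\epsilon)$. By (18), we may replace $\kappa(y-\tilde h)$ by $\kappa(y)$, and then $\sigma(y)$ by $y$, at a cost of $o(\delta)$. Expanding the right side gives

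$$\iint\kappa(s)\zeta(z)(\tilde G-G)\,ds\,d\mu=-\sum_{i=1}^k\frac{(-\epsilon)^i}{i!}\int\zeta h^i\,d\mu\int\varphi^{(i)}\Delta\,dy+o(\delta). \tag{23}$$

*Step 4: conclusion.* The left side of (23) is $O(\delta)$. First choose $\zeta$ with $\int\zeta h\,d\mu=1$, using the indicators of the two halves of $[z_0,z_1]$. Suppose that $\int\varphi'\Delta=O(r_\epsilon)$ for every allowed $\varphi$. Derivatives of allowed functions are allowed, so (23) improves this bound to $O(\delta/\epsilon+\epsilon r_\epsilon)$. Starting from $r_\epsilon=1$, after $k-1$ rounds we obtain $\int\varphi^{(i)}\Delta=O(\delta/\epsilon)$ for each $i\ge1$.

Next take $\zeta=\chi1_{Z^*}$ plus a combination of the same two indicators, chosen so that $\int\zeta\,d\mu=\int\zeta h\,d\mu=0$. Since $E\chi=E[\chi S]=0$, the added coefficients tend to zero. The right side of (23) is now $o(\delta)$. By (18), we may replace $\zeta$ by $\chi$ on the left.

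Finally take $\varphi=\xi'q$. It is allowed because $\int\xi'q=E[\xi T]=0$, and $\kappa\to\xi'$ uniformly. By (17),

$$\int\xi\chi\,d(Q_\epsilon-Q^0_\epsilon)+\int\xi'F_\epsilon\,ds\int\chi\,d(\mu-\mu^0)=o(\delta).$$

The second term is $o(\delta)$, since $\int\xi'F_\epsilon\to-E\xi=0$. ∎

*Proof of (7).* Since $d\le H$, it suffices to bound $H$ from above and $d$ from below.

**The case $j>0$.** Proposition 1 gives $H=O(\delta)$. By (9) and Proposition 2, every shadowing sequence of reverse models satisfies

$$\int\xi\chi\,d(P_\epsilon-Q_\epsilon)=\delta E[\xi\chi R]+o(\delta) \tag{24}$$

for every admissible pair. Since $R\ne0$, some pair has $E[\xi\chi R]\ne0$. By (2), no sequence of reverse models can then have $d(P_\epsilon,Q_\epsilon)=o(\delta)$.

**The case $j\ge0$ with interior zeros.** Here $f$ is not monotone, so $k=2$. Lemma 1 supplies an admissible pair with $E[\xi\chi R_0]\ne0$. Choose a nonnegative $\gamma\in C_c^\infty(0,1)$ that is positive at the zeros of $j$ and vanishes on an open interval containing the support of $\xi$. Replace $f$ by $f-\epsilon^2\gamma'$. This changes $j$ to the positive function $j+\epsilon^2\gamma$, moves $P_\epsilon$ by $O(\epsilon^3)$ in $H$, and keeps the moments in A2 bounded.

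The resulting mirror model $Q^0_\epsilon$ therefore has $H(P_\epsilon,Q^0_\epsilon)=O(\epsilon^2)$. It is regular on the chosen interval, and its density near the support of $\xi\chi$ is $q(s-\epsilon\psi(z))p(z)$. A local Taylor expansion and Proposition 2 give (24) with $R_0$ in place of $R$. We conclude as before.

**The folded case.** The product law $P_0$ is a reverse model. The first line of (4) remains valid in the coordinates $(u,z)$, and gives $H(P_\epsilon,P_0)=O(\epsilon)$. Choose $u_\pm$ with $j(u_+)>0>j(u_-)$. For a bounded interval $B$, the same expansion gives

$$P_\epsilon(u>u_\pm\mid z\in B)=1-u_\pm+\epsilon j(u_\pm)E[S\mid z\in B]+o(\epsilon).$$

Fix disjoint intervals $B_1<\dots<B_{2m}$ within an interval where $\psi$ is strictly increasing. For any reverse model, $h$ is monotone across at least one pair $B_{2i-1},B_{2i}$. Under that model, the two conditional probabilities move weakly in the same direction from $B_{2i-1}$ to $B_{2i}$. Under $P_\epsilon$ they move in opposite directions, by amounts of order $\epsilon$. So $d$ is at least a constant times $\epsilon$. ∎

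## 4. Method for Identification

### 4.1 A rank-based method

Let $\hat P_n$ be the empirical law of $n$ observations from any law $Q$. Rectangles form a Vapnik–Chervonenkis class. The local maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1) therefore gives, for $0<r\le1$ and a universal constant $C$,

$$E_Q\sup_{Q(\Gamma)\le r}\sqrt n\,|\hat P_n(\Gamma)-Q(\Gamma)|\le C\Big(\sqrt{r\log(2/r)}+\frac{\log(2/r)}{\sqrt n}\Big). \tag{25}$$

Take $r=1$ and apply the bounded differences inequality. With probability at least $1-\alpha$,

$$d(\hat P_n,Q)\le r_n:=\frac{2C+\sqrt{\log(1/\alpha)}}{\sqrt n}.$$

The method is a minimum distance rule in the sense of Wolfowitz (1957): **retain a direction if its model class lies within $d$-distance $r_n$ of $\hat P_n$.** It may retain either direction, both or neither. By the invariance of the classes and of $d$, it depends only on the ranks of the data.

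**Proposition 3 (Validity and optimal order)** *For every $n$ and every law in either class, the rule retains that class with probability at least $1-\alpha$. Under A1 and A2 with $k<\infty$, there is a constant $C'=C'(f,p,m)$ such that, for small $\epsilon$ and $n\ge C'\epsilon^{-2k}\log(1/\alpha)$, it retains only $x_1\to x_2$ with probability at least $1-\alpha$.*

*Proof.* The first statement follows from the choice of $r_n$. For the second, (7) shows that $P_\epsilon$ is at distance more than $2r_n$ from $\mathcal M_{2\to1}$. On the event $d(\hat P_n,P_\epsilon)\le r_n$, the forward class is retained and the reverse class is not. ∎

This proves $N_\alpha(\epsilon)=O(\epsilon^{-2k})$. Conversely, the total variation distance between $P_\epsilon^n$ and $Q^n$ is at most $\sqrt n\,H(P_\epsilon,Q)$. It must be at least $1-2\alpha$ for every reverse model $Q$. By (7), $N_\alpha(\epsilon)\asymp\epsilon^{-2k}$.

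### 4.2 A two-step test with the optimal constant

It remains to prove (8). Assume $j>0$, and let $n\delta^2\to\lambda\in(0,\infty)$.

For the lower bound we use the following result of Oosterhoff and van Zwet (1979). Suppose that $nH^2(P_n,Q_n)\to\varsigma^2/4$, and that for each $r>0$ the contribution of $\{|dQ_n/dP_n-1|>r\}$ to $nH^2$ tends to zero. Then the log likelihood ratio of $n$ observations is asymptotically $N(-\varsigma^2/2,\varsigma^2)$ under $P_n$.

By (9), this applies to $P_\epsilon$ and $Q^0_\epsilon$ with $\varsigma^2=\lambda\|R'\|^2$. The second condition holds because the exceptional sets have $P_0$-probability tending to zero. The least sum of the two error probabilities then tends to $2\Phi(-\varsigma/2)$. Letting $R'\to R$ shows that no test succeeds when $\lambda<4z_\alpha^2/\|R\|^2$.

Now let $\lambda>4z_\alpha^2/\|R\|^2$. Choose a finite sum $R^*$ of admissible products so close to $R$ that

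$$\alpha':=\Phi\Big(-\frac{\sqrt\lambda\,E[R^*R]}{2\|R^*\|}\Big)<\alpha.$$

Let $\mathcal E(Q)$ be the event that

$$\sqrt n\,|\hat P_n(\Gamma)-Q(\Gamma)|\le M\big(Q(\Gamma)+1/n\big)^{1/4}\quad\text{for all rectangles }\Gamma.$$

Divide (25) by $r^{1/4}$ and sum over dyadic $r\ge1/(2n)$. The sum is bounded uniformly in $n$ and $Q$. By Markov's inequality, for large $M$ the event $\mathcal E(Q)$ fails with $Q$-probability at most $(\alpha-\alpha')/2$.

The test first checks $\mathcal E(P_\epsilon)$. It then checks whether

$$\sqrt n\int R^*\,d(\hat P_n-P_\epsilon)>-\tfrac12\sqrt\lambda\,E[R^*R],$$

and declares $x_1\to x_2$ if both checks succeed. Under $P_\epsilon$ the statistic is asymptotically $N(0,\|R^*\|^2)$, so the error is eventually below $\alpha$.

Suppose that the error exceeds $\alpha$ along a sequence of reverse models $Q_\epsilon$. Then $\mathcal E(P_\epsilon)$ and $\mathcal E(Q_\epsilon)$ intersect. The triangle inequality, applied to a sample in the intersection, shows that $Q_\epsilon$ shadows $P_\epsilon$. In particular $Q_\epsilon\to P_0$ weakly. Since $R^*$ is bounded and continuous, (24) and the central limit theorem show that the statistic is asymptotically $N(-\sqrt\lambda E[R^*R],\|R^*\|^2)$ under $Q_\epsilon$. The error is thus at most $\alpha'+o(1)$, a contradiction. This completes the proof of Theorem 1. ∎

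### 4.3 Practical considerations

The first consideration is how much of the cost is due to the unknown sensor.

**Corollary 1 (Calibrated sensors)** *Assume A1 and A2, and allow only reverse models with $g(x_1)=x_1$. Then the sample complexity is of order $\epsilon^{-2}$, unless the centred $f_1$ is a multiple of the derivative of the log density of $x_1$.*

*Proof.* Comparison with $P_0$ gives the lower bound, and Theorem 1 covers the folded case. Otherwise, suppose that such reverse models satisfy $d(P_\epsilon,Q_\epsilon)=o(\epsilon)$ along a sequence. Steps 1 and 2 of Proposition 2 then apply, with the mirror model and with $\eta\to0$ slowly enough. By (22), affine images of $x_1$ converge to $s$ on compact subintervals of $\{j>0\}$. Thus $s$ is affine in $x_1$ on each component.

This excludes interior zeros of $j$, at which $s$ is infinite. Equation (3) then gives the stated exception. Outside it, the distance is of order $\epsilon$, and the minimum distance rule for the smaller class gives the upper bound. ∎

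The second consideration is what the two tests require. The rank rule needs only $m$ and $\alpha$, but we give no efficient algorithm for its minimization. The two-step test uses $P_\epsilon$, and serves to establish the exact benchmark (8). All asymptotic statements are for fixed $f$, $p$ and $m$.

## 5. Results

Table 2 evaluates (8) for linear mechanisms with familiar distributions. For comparison, (4) shows that separating $P_\epsilon$ from the independent law $P_0$ takes asymptotically $4z_\alpha^2\epsilon^{-2}$ observations. At $\epsilon=0.1$ and $\alpha=0.05$, this is about $1.1\times10^3$.

| Cause | Noise | $\lVert R\rVert^2$ | Leading term of $N_\alpha/z_\alpha^2$ | Leading term of $N_\alpha$ at $\epsilon=0.1$, $\alpha=0.05$ |
|---|---|---|---|---|
| Uniform | Gaussian | $1/10$ | $40\,\epsilon^{-4}$ | $1.1\times10^6$ |
| Exponential | Gumbel | $4$ | $\epsilon^{-6}$ | $2.7\times10^6$ |
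| Exponential | Gaussian | $2$ | $2\,\epsilon^{-8}$ | $5.4\times10^8$ |
| Gaussian | Gumbel | $25/72$ | $\frac{288}{25}\,\epsilon^{-8}$ | $3.1\times10^9$ |

Table 2: Sample sizes given by the asymptotic formula.

To check the entries, let $Y$ be a standardized variable. The squared distance from $Y^2$ to the span of $1$ and $Y$ is $EY^4-(EY^3)^2-1$. This equals $\frac45$, $2$ and $4$ for the uniform, Gaussian and exponential laws. For Gumbel noise, $-S$ is a centred exponential variable.

In the first row, $\tau=(3-T^2)/2$ and $\psi'=1$. The model is not matched, and $R=-\frac14(T^2-1)(S^2-1)$.

In the third row, $\tau=T+1$ and $\psi'=1$. The model is matched, and (15) gives $R=-\frac12(T^2-2T-1)(S^2-1)$. By Corollary 1, knowing that the cause is measured on a linear scale would reduce the order from $\epsilon^{-8}$ to $\epsilon^{-2}$.

## 6. Conclusion

We determined the sample complexity of orienting a weak effect in the two-variable PNL model, under assumptions A1 and A2. For a folded mechanism, finding the direction takes the same order of observations as detecting the dependence. For every other mechanism it takes the square, cube or fourth power of that order, except in two models where it is impossible. A single rank rule attains all the finite orders. Open questions include efficient computation of this rule, the exact constants when $j$ has interior zeros, and the classification for noise supported on a proper subinterval.

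## References

P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

P. Diaconis and S. Zabell. Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statistical Science*, 6:284–302, 1991.

B. Efron. Transformation theory: How normal is a family of distributions? *Annals of Statistics*, 10:323–339, 1982.

C. Genest. Frank's family of bivariate distributions. *Biometrika*, 74:549–555, 1987.

Y. Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.

P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS 21*, 2009.

D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

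G. Keropyan, D. Strieder, and M. Drton. Rank-based causal discovery for post-nonlinear models. In *AISTATS*, 2023.

A. E. Koudou and P. Vallois. Independence properties of the Matsumoto–Yor type. *Bernoulli*, 18:119–136, 2012.

S. Kpotufe, E. Sgouritsa, D. Janzing, and B. Schölkopf. Consistency of causal inference under the additive noise model. In *ICML*, 2014.

R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. Chapman & Hall/CRC, 2011.

J. Oosterhoff and W. R. van Zwet. A note on contiguity and Hellinger distance. In *Contributions to Statistics*, pages 157–166. Reidel, 1979.

J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

S. Prakash, F. Xia, and E. A. Erosheva. Statistical inference for bivariate functional causal discovery. arXiv:2609.16562, 2026.

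H. N. Shapiro. A micronote on a functional equation. *American Mathematical Monthly*, 80:1041, 1973.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

A. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203, 2011.

J. Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 28:75–88, 1957.

J. Xi, H. Dance, P. Orbanz, and B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. In *ICML*, 2025.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.

K. Zhang and A. Hyvärinen. Distinguishing causes from effects using nonlinear acyclic causal models. *JMLR Workshop and Conference Proceedings*, 6:157–164, 2010.
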